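# The Capacity Threshold of a Partition-Based Error Bound, and a Sharp Multinomial Inequality for Data-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A test-error bound computed from the training set is useful only if we know when it is valid. We study the limits of a recent bound of this kind, built on $n$ samples and a partition into $K$ cells, and of the multinomial inequality behind it. The bound was stated for all trained models. For fixed confidence parameters and large $n$ and $K$, we show that it holds for every model class of log-size at most a small multiple of $n/K+n^{3/4}K^{-1/4}+n^{5/8}$, and fails for empirical risk minimization over a class whose log-size has the same order. The multinomial inequality is also false as stated, but it has a sharp replacement. With probability at least $1-\delta$, the frequencies $\hat p$ satisfy $\langle a,p-\hat p\rangle\le\|a\|_2\sqrt{(1+\ln(1/\delta))/(2n)}$ for all nonnegative weights $a$ at once. Neither coefficient in $1+\ln(1/\delta)$ can be lowered in a bound valid for all $n,K,p,\delta$. We also determine the best replacement for this factor up to an additive $o(1)$ as $\delta\to0$.

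## 1 Introduction

Certifying a trained network from its training set is a central goal of learning theory. Classical bounds charge for the capacity of the model class and are usually vacuous for large networks. This has motivated bounds that inspect only the trained model and the data.

One line of work partitions the data space and studies the model cell by cell (Xu & Mannor, 2012; Kawaguchi et al., 2022; Than & Phan, 2025). It must control $\sum_i a_i(p_i-\hat p_i)$, where $p_i$ and $\hat p_i$ are the true and empirical masses of a cell and $a_i\ge0$ is a local loss. The weights depend on the sample, so Hoeffding's inequality does not apply.

The paper *A Tight Error Bound for Deep Learning via Distribution and Loss Complexity*, which we call TEB, makes two further claims. The first is an error bound with no capacity term. The second is that Hoeffding's radius $\sqrt{\ln(1/\delta)/(2n)}$ survives data-dependent weights, with no $\ln K$, once it is multiplied by a sum of weights. Neither claim holds as stated. We ask what the strongest true statements of these forms are.

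We make three contributions:

- We find, up to constants, the class size at which TEB's computable bound stops being valid, for fixed confidence parameters and large $n$ and $K$ (Theorem 3.1).
- We prove a multinomial inequality with the Euclidean norm of the weights in place of their sum. It keeps Hoeffding's exponent and only replaces $\delta$ by $\delta/e$ (Theorem 4.1). The key step compares the squared deficit of a cell of mass $p$ with a gamma variable of shape $p$.
- We prove worst-case lower bounds for the norm and for both constants. We also show that a fair coin asymptotically has the heaviest far tail among all multinomials (Theorem 4.2).

## 2 Related work

*Limits of model-dependent bounds:* Zhang et al. (2021) showed that networks can fit random labels. Nagarajan (2021, §2.2.1) explains why a hold-out argument cannot be applied to the training set, and Bartlett & Long (2021) give limits on model-dependent bounds for least-norm interpolation. Our construction uses the classical random-label device. The new part is the placement of the noise against the three competing terms of TEB's bound, together with the matching validity result.

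*Multinomial concentration:* Write $L=\ln(1/\delta)$ and consider bounds of the form $\|a\|_2\sqrt{\rho/(2n)}$. Lemma 1 of Kawaguchi et al. (2022), followed by Cauchy–Schwarz, gives $\rho=4\ln(K/\delta)$. The standard dimension-free argument uses McDiarmid's inequality; Kontorovich & Painsky (2025) take its $\ell_\infty$ form as their baseline. Combined with the left-tail moment comparison of Pinelis (2016), it gives $\rho=(1+\sqrt L)^2$, the best previous value we know. We obtain $\rho=1+L$.

Qian et al. (2020) refuted a dimension-free bound in $\ell_1$. Cohen et al. (2026) show that a fair coin maximizes the expected $\ell_\infty$ error up to a constant factor. Our extremal result concerns one-sided $\ell_2$ tails and has factor $1+o(1)$.

*Comparison inequalities:* Agrawal (2020) bounds the moment generating function of the empirical relative entropy by that of a gamma law with shape $K-1$. Our total shape is $1$ for every $K$. Pinelis (2016) compares binomial left tails with a normal law of variance $np$, for a smoother class of test functions. That variance loses Hoeffding's exponent at $p=1/2$. Our reduction to independent cells is standard (McAllester & Ortiz, 2003).

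## 3 Error bounds

This section recalls TEB's computable bound and gives its range of validity.

### 3.1 Preliminaries

Let $S$ contain $n$ i.i.d. samples from $P$, and let $\ell$ be a bounded nonnegative loss. A model $h$ has expected loss $F(P,h)$, empirical loss $F(S,h)$, and maximal loss $C=\sup_z\ell(h,z)$.

*Notations:* A fixed partition has cells $\mathcal Z_1,\dots,\mathcal Z_K$ with masses $p_i$. Put $S_i=S\cap\mathcal Z_i$, $\hat p_i=|S_i|/n$, $T=\{i:\hat p_i>0\}$, and $\mathrm{mac}_h=\sum_{i\in T}F(S_i,h)$. We write $x_+=\max(x,0)$.

Theorem 3.2 of TEB asserts that any trained $h$ satisfies, with probability at least $1-\gamma^{-\alpha}-\delta$,

$$F(P,h)\le F(S,h)+\frac bn\,\mathrm{mac}_h+C\sqrt{\hat u\,\alpha\ln\gamma}+C\sqrt{\frac{\ln(2/\delta)}{2n}},\tag{1}$$

where $b=\sqrt{0.5\,n\ln(2/\delta)}$ and

$$\hat u=\frac{\gamma(1+2b)}{2n}+\frac{\gamma|T|b^2}{2n^2}+\frac{\gamma^2}2\|\hat p\|_2^2+\gamma^2\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

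TEB also imposes an upper limit on $\alpha$, which any fixed $\alpha$ meets for large $n$.

### 3.2 Main results

**Theorem 3.1** (Capacity threshold). *Fix $\delta\in(0,1)$, $\gamma>1$ and $\alpha>0$, and let*

$$d^*=\frac nK+\frac{n^{3/4}}{K^{1/4}}+n^{5/8}.$$

*There are positive constants $c_1,c_2,n_0,K_0$, depending only on $\delta,\gamma,\alpha$, such that the following hold for $n\ge n_0$.*

*(a) Take any partition, distribution and bounded nonnegative loss, and any fixed class $\mathcal H$ with $\log_2|\mathcal H|\le c_1d^*$. With probability at least $1-\delta$, bound (1) holds for all $h\in\mathcal H$.*

*(b) Take binary classification with the 0–1 loss, and any partition of the input space into $K\ge K_0$ infinite cells. There are a distribution and a class with $\log_2|\mathcal H|\le c_2d^*$ such that, with probability at least $1-2/\sqrt n$, every empirical risk minimizer violates (1).*

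The theorem has two consequences:

- *The bound has an implicit capacity budget.* Its uncertainty terms pay for about $d^*$ bits of model selection. TEB's proof misses this because its equation (26) treats the samples in a cell as i.i.d. after conditioning on the trained model.
- *Finer partitions shrink the budget.* The threshold has order $n/K$ for $K\le n^{1/3}$, order $n^{3/4}K^{-1/4}$ for $n^{1/3}\le K\le n^{1/2}$, and order $n^{5/8}$ beyond that.

*Proof sketch.* If the added terms of (1) are small, then so is the training loss, since $F(S,h)\le\|\hat p\|_2\sqrt{\mathrm{mac}_h}$ when $C=1$. A relative Chernoff bound then gives (a). For (b), we confine random labels to a group of cells chosen to make this inequality tight and to balance the terms of (1). Appendix A.1 gives the details. □

## 4 Concentration inequality for multinomial random variables

Let $z$ be multinomial with parameters $n$ and $p=(p_1,\dots,p_K)$, and let $\hat p=z/n$. Theorem 4.1 of TEB bounds $\sum_i a_i(p_i-\hat p_i)$ by $(a_o+\sum_{i\in T}a_i)\sqrt{L/(2n)}$, where $a_o$ is an average of the weights of the empty cells.

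Take $p$ uniform on $2n$ cells and $a_i=\mathbf 1\{z_i=0\}$. The left side is at least $1/2$, while the bound equals $\sqrt{L/(2n)}$. The claim therefore fails with probability one when $n>2L$. Its proof applies a binomial tail bound to an index chosen from the sample.

Once every cell is charged, the sum of the weights can be replaced by their Euclidean norm. Define

$$X_i=2n(p_i-\hat p_i)_+^2,\qquad X=\sum_iX_i,\qquad p(J)=\sum_{i\in J}p_i.$$

Let $W_s$ be a gamma variable with shape $s$ and scale $1$, with $W_0=0$.

**Theorem 4.1** (Gamma domination). *For all $n,K,p$, all $J\subseteq[K]$, and all nondecreasing convex $\varphi$,*

$$\mathbb E\,\varphi\Big(\sum_{i\in J}X_i\Big)\le\mathbb E\,\varphi(W_{p(J)}).\tag{2}$$

*In particular, $\Pr(X\ge t)\le e^{1-t}$. Hence, with probability at least $1-\delta$, every $a\in[0,\infty)^K$ satisfies*

$$\sum_{i=1}^Ka_i(p_i-\hat p_i)\le\|a\|_2\sqrt{\frac{1+\ln(1/\delta)}{2n}}.\tag{3}$$

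We next show how much room remains. Call a bound on the left side of (3) *$\delta$-valid* if it fails with probability at most $\delta$ for all $n,K,p$ and all nonnegative weights depending on $z$. For $r=1,2$, let $\rho_r(\delta)$ be the least $\rho$ for which $\|a\|_r\sqrt{\rho/(2n)}$ is $\delta$-valid.

**Theorem 4.2** (Lower bounds and exact asymptotics).

*(a) $\rho_2(\delta)\ge1$ for every $\delta\in(0,1)$.*

*(b) As $t\to\infty$,*

$$\sup_{n,K,p}\Pr(X\ge t)=(1+o(1))\frac{e^{-t}}{\sqrt{\pi t}},$$

*and the same holds with $p$ fixed to $(\frac12,\frac12)$. As $\delta\to0$, both $\rho_1(\delta)$ and $\rho_2(\delta)$ equal $L-\frac12\ln(\pi L)+o(1)$.*

*(c) Let $N$ be a function of the weight vector that is unchanged by permuting entries or appending zeros. If $N(a)/\sqrt n$ is $\delta$-valid for some $\delta\le0.1$, then $N(a)\ge\|a\|_2/6$ for every $a\neq0$.*

*Remark 1.* If $\rho_2(\delta)\le A+B\ln(1/\delta)$ for all $\delta$, then (a) forces $A\ge1$ and (b) forces $B\ge1$. So (3) is the best bound of this form. By (c), no $\ell_r$ norm with $r>2$ can replace the Euclidean norm, whatever the constant.

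*Remark 2.* By (b), passing from $\|a\|_1$ to $\|a\|_2$ costs only $o(1)$ in $\rho$ at high confidence, although the norms can differ by a factor $\sqrt K$. Moreover, TEB's radius $\sqrt{L/(2n)}$ is valid with the norm $\|a\|_2$ for all $\delta$ below an absolute constant.

Following the decomposition of Xu & Mannor (2012), we obtain an error bound that does hold for all trained models. Let $a_i(h)=\mathbb E[\ell(h,z)\mid z\in\mathcal Z_i]$ and $\epsilon(h)=\max_{i\in T}(a_i(h)-F(S_i,h))_+$.

**Corollary 1.** *With probability at least $1-\delta$, every model $h$ satisfies*

$$F(P,h)\le F(S,h)+\epsilon(h)+\sqrt{\Big(\sum_{i\in T}F(S_i,h)^2+C^2(K-|T|)\Big)\frac{1+\ln(1/\delta)}{2n}}.$$

The term $\epsilon(h)$ measures overfitting within cells. It is not computable from the training losses.

## 5 Evaluation

We evaluate the formulas at concrete parameters. No experiments are involved.

### 5.1 A counterexample at ImageNet scale

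**Setup:** We use TEB's values $n=1{,}281{,}167$, $K=200$, $\delta=0.01$, $\alpha=100$ and $\gamma=0.04^{-1/\alpha}$. The inputs have no atoms, the cells have equal mass, and the labels are uniform on 1000 classes and independent of the inputs. The model memorizes $S$.

**Result:** Both $F(S,h)$ and $\mathrm{mac}_h$ vanish. Also $\|\hat p\|_2^2=1/200+\|\hat p-p\|_2^2$ and $\mathbb E\|\hat p-p\|_2^2\le1/n$. By Markov's inequality, $\|\hat p\|_2^2\le0.0051$ with probability above $0.99$. On that event $\hat u<0.00596$, so (1) certifies an error below **14%**. The true error is **99.9%**.

### 5.2 Bounds for multinomial variables

The table lists values of $\rho$ in $\|a\|_2\sqrt{\rho/(2n)}$. The sample size needed for a given guarantee is proportional to $\rho$.

| $\delta$ | $4\ln(K/\delta)$, $K=200$ | $(1+\sqrt L)^2$ | Theorem 4.1 | Fair-coin lower bound |
|---|---|---|---|---|
| $0.05$ | 33.2 | 7.46 | 4.00 | 1.92 |
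| $0.01$ | 39.6 | 9.90 | 5.61 | 3.32 |
| $10^{-6}$ | 76.5 | 22.25 | 14.82 | 11.96 |

## 6 Conclusion

TEB's computable bound is valid up to a definite model capacity and can fail beyond it. Its multinomial inequality has a corrected form with the Euclidean norm and optimal coefficients.

Several limitations remain. Theorem 3.1 is a worst-case statement with unspecified constants, and it does not say that any network evaluated in TEB violates (1). We do not determine $\rho_2(\delta)$ at intermediate $\delta$. Finally, bounds adapted to a particular $p$, or to the shape of $a$, can be smaller than (3).

## A Proofs

### A.1 For the capacity threshold

Put $k=\min\{K,\lfloor\sqrt n\rfloor\}$ and $d_k=\max\{n/k,\ n^{3/4}k^{-1/4}\}$. Then $d_k$ and $d^*$ agree up to absolute constants. Let $\Delta$ be the right side of (1) minus $F(S,h)$.

*Proof of Theorem 3.1(a).* Bound (1) is homogeneous in the loss and trivial when $C=0$, so we normalize each model to have $C=1$. Set

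$$\Lambda=\max\{\mathrm{mac}_h/\sqrt n,\ \|\hat p\|_2,\ k^{-1/2}\}.$$

The quantity $\hat u$ is at least a constant times $\|\hat p\|_2^2+n^{-1/2}$, and $\|\hat p\|_2^2\ge1/K$. Hence $\Delta\ge c_0\Lambda$ for some $c_0=c_0(\delta,\gamma,\alpha)>0$.

By Cauchy–Schwarz and $F(S_i,h)\le1$,

$$F(S,h)\le\min\{1,\ \|\hat p\|_2\sqrt{\mathrm{mac}_h}\}\le\min\{1,\ n^{1/4}\Lambda^{3/2}\}.$$

Also $d_k/n\le\max\{\Lambda^2,\ n^{-1/4}\Lambda^{1/2}\}$. Therefore $F(S,h)\,d_k/n\le\Lambda^2$. Directly from the definition, $d_k/n\le k^{-1/2}\le\Lambda$.

Let $L'=\ln(|\mathcal H|/\delta)$. The multiplicative Chernoff bound and a union bound give, with probability at least $1-\delta$ and for all $h\in\mathcal H$,

$$F(P,h)-F(S,h)\le\sqrt{2F(S,h)L'/n}+2L'/n.$$

Choose $\varepsilon>0$ with $\sqrt{2\varepsilon}+2\varepsilon\le c_0$. For small $c_1$ and large $n_0$ we have $L'\le\varepsilon d_k$, and the right side is then at most $c_0\Lambda\le\Delta$. □

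*Proof of Theorem 3.1(b).* Let $M\ge64$ be a constant chosen below. Set

$$m=\min\{k,\lceil\sqrt{n/k}\,\rceil\},\qquad\mu=\sqrt{m/k}.$$

Let $d$ be the least multiple of $m$ that is at least $Mn/(k\mu)$. Then $M\sqrt n\le d\le2Mn/(k\mu)=O(Md_k)$. Also $\lambda:=n\mu/d\ge m/(2M)\ge1$ once $n_0$ and $K_0$ are large.

**Step 1: construction.** In each of the first $m$ cells, place $d/m$ *noisy* points, each with mass $\mu/d$ and a fair random label. In each of the first $k$ cells, place one further point with mass $(1-\mu)/k$ and label $0$. Let $\mathcal H$ consist of the $2^d$ classifiers that vanish off the noisy points. Each has true error $\mu/2$.

**Step 2: the generalization gap.** Let $N_j^0,N_j^1$ be the label counts at noisy point $j$, and let $Y_j=N_j^1-N_j^0$. Every empirical risk minimizer makes $Q=\sum_j\min(N_j^0,N_j^1)$ training errors.

We have $\mathbb EY_j^2=\lambda$ and $\mathbb EY_j^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|Y_j|\ge\sqrt\lambda/2$, so

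$$\mathbb EQ=\frac{n\mu}2-\frac12\sum_j\mathbb E|Y_j|\le\frac{n\mu}2-\frac{\sqrt{n\mu d}}4.$$

Deleting a sample changes $Q$ by at most $1$, and only if the sample is noisy. The Efron–Stein inequality gives $\operatorname{Var}Q\le n\mu$. By Chebyshev's inequality, outside an event of probability at most $64/d\le n^{-1/2}$,

$$F(P,h)-F(S,h)\ge\tfrac18\sqrt{\mu d/n}\ge\tfrac18\sqrt{M/k}.$$

**Step 3: the claimed gap.** We have $\mathrm{mac}_h\le m\le2\sqrt{n/k}$ and $|T|\le k\le\sqrt n$. Also $\|p\|_2\le\mu/\sqrt m+k^{-1/2}=2k^{-1/2}$. By Markov's inequality, $\|\hat p-p\|_2\le k^{-1/2}$ outside an event of probability at most $k/n\le n^{-1/2}$. Then $\Delta\le c_3k^{-1/2}$, where $c_3$ depends only on $\delta,\gamma,\alpha$. Any $M>64\max\{1,c_3^2\}$ completes the proof. □

### A.2 For the multinomial inequality

We use two published facts. Multinomial counts are negatively associated, and so are nonincreasing functions of distinct counts (Joag-Dev & Proschan, 1983). If $Y_i$ are negatively associated and $Y_i^*$ are independent with the same marginals, then

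$$\mathbb E\,\varphi\Big(\sum_iY_i\Big)\le\mathbb E\,\varphi\Big(\sum_iY_i^*\Big)\tag{4}$$

for every convex $\varphi$ for which the expectations exist (Shao, 2000, Theorem 1).

*Proof of Theorem 4.1.* By (4), we may take the $X_i$ independent. Lemma B.2 gives $\mathbb E(X_i-c)_+\le\mathbb E(W_{p_i}-c)_+$ for all $c$; this is trivial if $p_i\in\{0,1\}$. The comparison extends to all nondecreasing convex functions, since on $[0,\infty)$ these are mixtures of such hinges plus a constant. Replace the $X_i$ one at a time by independent $W_{p_i}$. Shapes add, which proves (2).

For $t\ge1$, $\Pr(X\ge t)\le\mathbb E(X-t+1)_+\le\mathbb E(W_1-t+1)_+=e^{1-t}$. For $t<1$ the bound is trivial. Finally, $\langle a,p-\hat p\rangle\le\|a\|_2\sqrt{X/(2n)}$ for $a\ge0$, which gives (3). □

*Proof of Corollary 1.* Put $f_i=F(S_i,h)$ for $i\in T$ and $f_i=C$ otherwise. Then $F(P,h)\le\epsilon(h)+\langle f,p\rangle$ and $F(S,h)=\langle f,\hat p\rangle$. Apply (3) to $f$. □

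### A.3 For the lower bounds

Below, $g,g_1,g_2,\dots$ are independent standard normal variables. The choice $a=(p-\hat p)_+$ shows that $\|a\|_2\sqrt{\rho/(2n)}$ is $\delta$-valid exactly when $\sup_{n,K,p}\Pr(X>\rho)\le\delta$.

*Proof of Theorem 4.2(a).* Take $p$ uniform. As $n\to\infty$, $X$ converges in law to $\frac2K\sum_{i\le K}(g_i-\bar g)_+^2$, where $\bar g$ is the average of $g_1,\dots,g_K$. This tends to $1$ in probability as $K\to\infty$. Thus $\sup\Pr(X>\rho)=1$ for $\rho<1$. □

*Proof of Theorem 4.2(b).* Put $\omega(t)=e^{-t}/(2\sqrt{\pi t})$. For a fair coin, $X$ converges in law to $g^2/2$, whose tail is $(2+o(1))\omega(t)$. This proves the lower bound on the supremum.

For the upper bound, take any sequence of instances with $t\to\infty$ and $\Pr(X\ge t)>0$. Since $X\le2n$, we have $n\to\infty$. Order the masses decreasingly and pass to a subsequence along which $p_1$ and $p_2$ converge.

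- If $\lim p_1\ne\frac12$, all masses stay away from $\frac12$. Lemma B.4 gives $\Pr(X\ge t)=o(\omega(t))$.
- If $\lim p_1=\frac12>\lim p_2$, take $J=\{2,\dots,K\}$. The event $X_1>0$ contributes at most $(2+o(1))\omega(t)$ by Lemma B.5. The event $X_1=0$ contributes $o(\omega(t))$ by Lemma B.4.
- If both limits are $\frac12$, take $J=\{3,\dots,K\}$, so that $p(J)\to0$. Each of the two events on which exactly one of $X_1,X_2$ is positive contributes at most $(1+o(1))\omega(t)$, by Lemma B.5. On the remaining event, merging cells 1 and 2 does not decrease $X$. The merged mass tends to $1$, so Lemma B.4 bounds this contribution by $o(\omega(t))$.

This proves the tail formula. At $t=L-\frac12\ln(\pi L)+\kappa$ with $\kappa$ fixed, $2\omega(t)/\delta\to e^{-\kappa}$, which gives the expansion of $\rho_2$. Clearly $\rho_1\le\rho_2$. For a fair coin, $(p-\hat p)_+$ has at most one nonzero entry, so the same lower bound applies to $\rho_1$. □

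*Proof of Theorem 4.2(c).* Drop the zero entries of $a$ and put $w_j=a_j^2/\|a\|_2^2$. For each $j$, create two cells of mass $w_j/2$. Give weight $a_j$ to the one with the smaller count, breaking ties arbitrarily, and weight $0$ to the other. The value of $N$ on the resulting vector is always $N(a)$.

Apply $\max(x,y)=\frac12(x+y)+\frac12|x-y|$ to each pair. The within-pair differences are uncorrelated with each other and with all pair sums. By the central limit theorem, $\sqrt n$ times the weighted deviation converges in law to

$$Z+\tfrac12\|a\|_2V,\qquad V=\sum_jw_j|g_j|,$$

where $Z$ is a centered, possibly degenerate, normal variable independent of $V$.

Since $\mathbb EV=\sqrt{2/\pi}$ and $\mathbb EV^2\le1$, the Paley–Zygmund inequality gives $\Pr(V>\frac13)\ge(\sqrt{2/\pi}-\frac13)^2>0.2$. So the limit exceeds $\|a\|_2/6$ with probability above $0.1$. Validity for all large $n$ forces $N(a)\ge\|a\|_2/6$. □

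## B Supporting theorems and lemmas

### B.1 Binomial random variables

In this subsection $p\in(0,1)$ is a number and $q=1-p$. Let $B\sim\mathrm{Bin}(n,p)$ and $B'\sim\mathrm{Bin}(n-1,p)$. Put

$$D=np-B,\quad v=npq,\quad X=\tfrac2nD_+^2,\quad H(c)=\mathbb E(X-c)_+,\quad G(c)=\mathbb E(W_p-c)_+.$$

The binary relative entropy is

$$\mathrm{kl}(\theta,p)=\int_\theta^p\frac{s-\theta}{s(1-s)}\,ds\ \ge\ 2(p-\theta)^2.\tag{5}$$

The first identity in the next lemma is de Moivre's. Part (iii) adapts Birnbaum's (1942) argument for the normal Mills ratio.

**Lemma B.1.** *For an integer $0\le k\le n-1$, put $u=\Pr(B\le k)$, $m=\mathbb E[D;B\le k]$, $y=np-k-q$ and $\theta=(k+\frac12)/n$.*

*(i) $m=v\Pr(B'=k)$, and $\mathbb E[D^2;B\le k]=v\Pr(B'<k)+(np-k)m=vu+ym$.*

*(ii) $m\le A\sqrt v\,e^{-n\,\mathrm{kl}(\theta,p)}$ with $A=\frac12$. If $k\ge1$ and $n-1-k\ge2$, one may take $A=0.43$.*

*(iii) Suppose $c\ge2pq$ and $H(c)>0$. Let $k$ be the largest integer with $np-k>\sqrt{nc/2}$, and let $\mu$ be the positive root of $\mu^2=v+y\mu$. Then*

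$$H(c)\le\frac m\mu\Big(\frac{2\mu^2}n-c\Big),\qquad y=\mu-\frac v\mu>0.$$

*Proof.* (i) Conditioning on one trial gives $\mathbb E[Df(B)]=v\,\mathbb E[f(B')-f(B'+1)]$. Apply this to $f(j)=\mathbf 1\{j\le k\}$ and to $f(j)=(np-j)\mathbf 1\{j\le k\}$. Then use $u=\Pr(B'<k)+q\Pr(B'=k)$.

(ii) Define $s_n=n!\,e^n/n^{n+1/2}$ and $r_j=((j+\frac12)/e)^{j+1/2}/j!$. By (i), the claim holds with equality for $A=s_nr_kr_{n-1-k}$. Both sequences decrease, because

$$\frac{s_{n+1}}{s_n}=\frac e{(1+1/n)^{n+1/2}}\le1,\qquad\ln\frac{r_j}{r_{j-1}}=\int_{j-1/2}^{j+1/2}\ln\frac xj\,dx\le0.$$

Finally, $s_1r_0^2=\frac12$ and $s_4r_1r_2=6(3/8)^{3/2}(5/8)^{5/2}<0.43$.

(iii) Cauchy–Schwarz and (i) give $(m/u)^2\le v+y\,m/u$, so $u\ge m/\mu$. Since $v\le nc/2$,

$$\tfrac n2H(c)=(v-\tfrac{nc}2)u+ym\le\frac m\mu\big(\mu^2-\tfrac{nc}2\big).$$

As $H(c)>0$, this also shows $\mu^2>v$, and hence $y>0$. □

**Lemma B.2** (One cell). *$H(c)\le G(c)$ for all real $c$. If $p<\frac12$, then also $H(c)\le2pq\,e^{-c/(4pq)}$ for $c\ge0$.*

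*Proof.* Both functions have slope $-1$ on $c<0$, so assume $c\ge0$. Put $\eta=|p-\frac12|$, so that $4pq=1-4\eta^2$. When applying Lemma B.1(iii), we may assume $H(c)>0$. Steps 1–2 treat $p\ge\frac12$, and Steps 3–5 treat $p<\frac12$.

**Step 1: $p\ge\frac12$ and $c\ge\frac12$.** In Lemma B.1(iii), put $\zeta=2\mu^2/n$ and $\varepsilon=p-\theta$. Then $y=n\varepsilon+\eta$ and $\varepsilon\le\frac12+\eta-\frac1{2n}$. From $\mu^2\le y^2+2v$ we get

$$\zeta\le2n\varepsilon^2+4\varepsilon\eta+\frac{2\eta^2}n+1-4\eta^2\le2n\varepsilon^2+1+2\eta.$$

Lemma B.1(ii), inequality (5), and $\sqrt v\le\frac12\sqrt n\,e^{-2\eta^2}$ give $m\le\frac14\sqrt n\,e^{1-\zeta+2\eta-2\eta^2}$. With $w=\zeta-c>0$,

$$H(c)\le\frac{e^{-c+2\eta-2\eta^2}}{\sqrt8}\cdot\frac{we^{1-w}}{\sqrt{c+w}}\le\frac{e^{-c+2\eta-2\eta^2}}{\sqrt{8c+4}}.$$

The last step holds because $we^{1-w}/\sqrt{c+w}$ increases for $w\le\frac12$, and $we^{1-w}\le1$.

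Log-convexity gives $\Gamma(p)\le\pi^q$ on $[\frac12,1]$. By Jensen's inequality,

$$G(c)=\frac{e^{-c}}{\Gamma(p)}\,\mathbb E(c+W_2)^{-q}\ge e^{-c}\big(\pi(c+2)\big)^{-q}\ge\frac{e^{-c}(2\pi)^\eta}{\sqrt{\pi(c+2)}}.$$

Maximizing the ratio of these bounds over $c\ge\frac12$ and $\eta$ gives

$$(H/G)^2\le\frac{5\pi}{16}\,e^{(2-\ln2\pi)^2/4}<0.99.$$

**Step 2: $p\ge\frac12$ and $c\le\frac12$.** Use $x_+^2\le4e^{\lambda x-2}/\lambda^2$ and Hoeffding's lemma with $\lambda=\sqrt{8/n}$. This gives $H(0)\le1/e$.

The affine function $l(c)=\mathbb E[W_p-c;\,W_p>\frac12]$ lies below $G$, and $l(\frac12)=G(\frac12)\ge H(\frac12)$. Since $W_p$ stochastically dominates $W_{1/2}$, which has the law of $g^2/2$,

$$l(0)\ge\mathbb E[g^2;g>1]>0.4>H(0).$$

Convexity of $H$ now gives $H\le l\le G$ on $[0,\frac12]$.

**Step 3: an envelope for $p<\frac12$.** We claim that

$$H(2pq\tau)\le2pq\,U(\tau)\quad\text{for }\tau\ge1,\qquad U(\tau)=\frac{0.86\,e^{-\tau/2}}{\sqrt{\tau+5/2}}.\tag{6}$$

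Take $k$ as in Lemma B.1(iii), with $c=2pq\tau$.

Suppose $k=0$, and put $\zeta=np/q$. Concavity gives $q\ln(1/q)\ge p\ln2$ for $p\le\frac12$, so $q^n\le2^{-\zeta}$. Hence

$$\frac{H(c)}{2pq}=(\zeta-\tau)q^n\le\frac{2^{-\tau}}{e\ln2}.$$

At $\tau=1$ the right side is below $0.266<U(1)$, and its ratio to $U$ decreases for $\tau\ge1$.

Suppose $k\ge1$. Then $v>np/2>\frac12$ and $np>k+\sqrt v>\frac32$. So $n\ge4$ and $k<n/2$, which gives $n-1-k\ge2$. Also $n(p-\theta)=y+\eta>y>0$. Since $s(1-s)\le pq$ for $s\le p$, (5) gives $n\,\mathrm{kl}(\theta,p)\ge y^2/(2v)$.

Now put $\zeta=\mu^2/v$ and $w=\zeta-\tau>0$, so that $y^2/v=\zeta-2+1/\zeta$. Using Lemma B.1 and $\zeta e^{1/\zeta}\ge\zeta+1$,

$$\frac{H(c)}{2pq}\le0.43\,\frac w{\sqrt\zeta}\,e^{1-\zeta/2-1/(2\zeta)}\le0.86\,e^{-\tau/2}\,\frac{(w/2)e^{1-w/2}}{\sqrt{1+\tau+w}}.$$

For $w\le\frac32$, the logarithmic derivative of the last fraction is at least $\frac1w-\frac12-\frac1{2(2+w)}>0$. Its numerator never exceeds $1$. This proves (6).

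**Step 4: $p<\frac12$ and $c\le2pq$.** By Lemma B.1(i), for $k\le np\le k+1$,

$$\psi(p):=\mathbb ED_+^2/v=\Pr(B'<k)+(np-k)\Pr(B'=k).$$

Differentiating, with $\frac d{dp}\Pr(B'<k)=-\frac kp\Pr(B'=k)$, gives

$$\psi'(p)=\Pr(B'=k)\,\frac{(np-k)(k+1-np)}{pq}\ge0.$$

The function $\psi$ is continuous, and $\psi(\frac12)=\frac12$ by symmetry. Thus $H(0)\le pq$. Together with (6), this proves the second assertion of the lemma. Since $U(1)<0.28$, convexity also gives $H(c)\le pq-0.22c$ on $[0,2pq]$.

For $\beta\sim\mathrm{Beta}(p,2)$, Jensen's inequality gives

$$G(c)-p+c=\mathbb E(c-W_p)_+=\frac{c^{p+1}\,\mathbb Ee^{-c\beta}}{\Gamma(p+2)}\ge\frac{c^{p+1}e^{-cp/(p+2)}}{\Gamma(p+2)}\ge\frac{c^{p+1}}{p+1}.$$

The last step uses $c\le2pq\le0.24(p+2)$ and the log-convexity bound

$$\Gamma(1+p)\le(\pi/4)^p\le e^{-0.24p}\qquad(0\le p\le\tfrac12).\tag{7}$$

Minimizing over $c$,

$$G(c)-H(c)\ge p^2-0.78c+\frac{c^{p+1}}{p+1}\ge p^2-\frac p{p+1}\,0.78^{1+1/p}.$$

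It remains to check that $0.78^{1+1/p}\le p(1+p)$. Use $e^{-\kappa/p}\le(rp/(e\kappa))^r$ with $\kappa=\ln(1/0.78)$ and $r=\frac76$. This gives $0.78^{1+1/p}\le1.48\,p^{7/6}$. The AM–GM inequality gives $1+p\ge6\cdot5^{-5/6}p^{1/6}\ge1.56\,p^{1/6}$, which suffices.

**Step 5: $p<\frac12$ and $c\ge2pq$.** Here $c>p$. Define $\mathcal Tf(c)=f(c)-(c-p)f'(c)$. If $f$ is smooth and vanishes at infinity, then

$$f(c)=(c-p)\int_c^\infty\frac{\mathcal Tf(t)}{(t-p)^2}\,dt.$$

Put $V(c)=2pq\,U(\tau)$, where $c=2pq\tau$. By (6), it suffices to show $\mathcal TV\le\mathcal TG$ for $\tau\ge1$. Direct calculation gives

$$\mathcal TG=\frac{c^pe^{-c}}{\Gamma(p)},\qquad\mathcal TV=0.86\,p\,e^{-\tau/2}\,\frac{q(\tau^2+\frac92\tau+\frac32)+\eta(\tau+\frac72)}{(\tau+\frac52)^{3/2}}.$$

For $\tau\ge1$ we have $(\tau+\frac72)(\tau+\frac52)^{-3/2}\le0.69$. With $x=\tau-1\ge0$,

$$\tfrac76\,\tau(\tau+\tfrac52)^3-(\tau^2+\tfrac92\tau+\tfrac32)^2=\tfrac1{48}\big(49+x(91-54x+20x^2)+8x^4\big)>0.$$

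Using these two facts, (7), $\sqrt{7/6}<1.081$ and $2pq=\frac12-2\eta^2$, we obtain

$$\frac{\mathcal TV}{\mathcal TG}\le\frac{0.86\,\big(1.081\,q\,\tau^\eta e^{-2\eta^2\tau}+0.69\,\eta e^{-2\eta^2}\big)}{(8pq/\pi)^p}.\tag{8}$$

Maximizing over $\tau$ gives $q\tau^\eta e^{-2\eta^2\tau}\le e^{\phi(2\eta)}$, where $\phi(s)=\ln\frac{1+s}2-\frac s2(1+\ln s)$. This function is concave, with $\phi(\frac12)<-0.364$ and $0<\phi'(\frac12)<0.014$. Hence $\phi<-0.357<\ln0.7$ on $(0,1]$. Also $\eta e^{-2\eta^2}\le\min\{\eta,0.304\}$. So the numerator of (8) is at most

$$0.651+0.6\min\{\eta,0.304\}.$$

Since $(\kappa p)^p\ge e^{-1/(e\kappa)}$ for $\kappa>0$, the denominator is at least $\exp(-\pi/(8eq))$. This is increasing and concave in $q=\frac12+\eta$. It exceeds $0.74$ at $\eta=0$ and $0.835$ at $\eta=0.304$, where the bound on the numerator equals $0.651$ and $0.8334$. Hence the ratio (8) is below $1$ for every $\eta\in(0,\frac12)$. □

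The next lemma is a uniform binomial version of the "missing factor" in Hoeffding's inequality (Talagrand, 1995). Recall that $\omega(t)=e^{-t}/(2\sqrt{\pi t})$.

**Lemma B.3.** *For $t>0$, $\Pr(X\ge t)\le\exp\big(-t(1+(p-\frac12)^2/3)\big)$. As $t\to\infty$, $\sup_{n,p}\Pr(X\ge t)\le(1+o(1))\omega(t)$.*

*Proof.* If the event is nonempty, it equals $\{B\le k\}$ for some $k$ with $np-k\ge\sqrt{nt/2}$. In this proof put $\theta=k/n$, $x=\theta-\frac12$, $y=p-\frac12$ and $\sigma=x^2+y^2$. Insert $1/(s(1-s))\ge4+16(s-\frac12)^2$ into (5) to get

$$\mathrm{kl}(\theta,p)\ge2(p-\theta)^2\Big(1+\tfrac23\big((x+y)^2+2y^2\big)\Big)\ge2(p-\theta)^2(1+\sigma/3).$$

Chernoff's bound gives $\Pr(X\ge t)\le e^{-t(1+\sigma/3)}$. This proves the first claim, and it is $o(\omega(t))$ when $\sigma\ge t^{-1/2}$.

When $\sigma<t^{-1/2}$, both $\theta$ and $p$ tend to $\frac12$. By Lemma B.1(i), $m=(n-k)p\Pr(B=k)$. Stirling's bounds give $\Pr(B=k)\le e^{-n\,\mathrm{kl}(\theta,p)}/\sqrt{2\pi n\theta(1-\theta)}$. Therefore

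$$\Pr(B\le k)\le\frac m{np-k}\le p\sqrt{\frac{1-\theta}\theta}\,\frac{e^{-t}}{\sqrt{\pi t}}=(1+o(1))\omega(t).\qquad\square$$

### B.2 Multinomial random variables

We return to the notation of Section 4, and write $R=\sum_{i\in J}X_i$.

**Lemma B.4.** *Fix $\xi>0$. As $t\to\infty$, $\Pr(R\ge t)=o(\omega(t))$ uniformly over all instances with $|p_i-\frac12|\ge\xi$ for every $i\in J$.*

*Proof.* Put $\lambda=1+\xi^2/6$. If $0<p_i\le\frac12-\xi$, then $1/(4p_i(1-p_i))\ge1+4\xi^2$. With $H$ defined for this cell, the second assertion of Lemma B.2 gives

$$\mathbb Ee^{\lambda X_i}=1+\lambda H(0)+\lambda^2\int_0^\infty e^{\lambda c}H(c)\,dc\le1+O_\xi(p_i).$$

At most one cell has $p_i\ge\frac12+\xi$, and for it Lemma B.3 gives $\mathbb Ee^{\lambda X_i}=O_\xi(1)$. By (4), $\mathbb Ee^{\lambda R}=O_\xi(1)$. Since $\lambda>1$, Markov's inequality completes the proof. □

**Lemma B.5.** *Consider a sequence of instances with $1\notin J$, $t\to\infty$, $n\to\infty$, $p_1\to\frac12$ and $p(J)\to\nu$. Then*

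$$\Pr(X_1>0,\ X_1+R\ge t)\le(4^\nu+o(1))\,\omega(t).$$

*Proof.* Put $q_1=1-p_1$ and $n'=\lceil nq_1\rceil$. Draw $z_1$ first. Assign the other samples using an independent i.i.d. sequence with law $(p_i/q_1)_{i\ne1}$. Let $z_i'$ be the counts among the first $n'$ terms of this sequence.

On $\{X_1>0\}$ we have $n-z_1\ge n'$, so $z_i\ge z_i'$. Also $np_i\le n'p_i/q_1$. On this event, therefore,

$$R\le R':=\frac2n\sum_{i\in J}\Big(\frac{n'p_i}{q_1}-z_i'\Big)_+^2,$$

and $R'$ is independent of $X_1$. Theorem 4.1, applied to $z'$, gives

$$\mathbb Ee^{\lambda R'}\le(1-\lambda n'/n)^{-p(J)/q_1}\qquad(0\le\lambda<n/n').$$

Since $n'/n\to\frac12$, we get $\mathbb Ee^{R'}\le4^\nu+o(1)$ and $\mathbb Ee^{3R'/2}=O(1)$. Condition on $R'$ and apply Lemma B.3, using its second claim when $R'\le\sqrt t$ and its first claim otherwise:

$$\Pr(X_1\ge t-R')\le(1+o(1))\,\omega(t)\,\mathbb Ee^{R'}+e^{-t}\,\mathbb E\big[e^{R'};R'>\sqrt t\,\big].$$

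The last term is $O(e^{-t-\sqrt t/2})=o(\omega(t))$. □
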